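# Analyzing when decision trees ignore the minority class: an exponential barrier

Claude

*Autonomous unpublished manuscript*

**Abstract:** Phelps et al. (2025) traced a bias in decision trees to their preference for splits at which a minority observation is extreme, and asked whether rebalancing the classes is still justified. We show that this preference can prevent a tree from learning anything. For any dataset and any family of splits, we give a condition on the depths of the minority observations under which one leaf of a Gini tree holds almost all of the data. For trees that split along hyperplanes, it follows that, for every log-concave majority distribution, exponentially many minority observations are needed once the majority sample is large. For Gaussian classes with $m$ predictors, we find the exact exponential order, $(3/2)^{m/2}$. Below this threshold, no pruning, calibration, or decision threshold does asymptotically better than guessing. After undersampling or class weighting, a number of minority observations proportional to $m$ is enough. The lower bound extends to bagged trees and boosted stumps.

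## 1. Introduction

Many classification problems concern a rare event, such as a wildfire or a fraudulent payment. The training data then contain a few positive cases (the minority class) and a great many negative cases (the majority class). Decision trees have long been said to neglect the minority class in this setting (e.g., Japkowicz and Stephen, 2002). Modellers often respond by discarding negative cases or giving positive cases more weight.

Phelps et al. (2025) challenged this practice. They argued that much of the evidence for neglect reflects a poorly chosen decision threshold, and they proved that trees can overestimate the prevalence of the minority class. The mechanism they identified is that trees favour predictors on which a positive case is extreme. They closed by asking whether undersampling and cost-sensitive learning should still be used with tree-based models.

However, a tree can have a reasonable average prediction and still be unable to tell the classes apart. The answer to their question therefore depends on whether imbalance can do damage that no adjustment of the fitted tree will repair. Their mechanism suggests where to look. With few predictors, a positive case is seldom extreme in one of them, but it is very often extreme in some linear combination of them. A tree that can split on linear combinations, called an oblique tree, may thus cut off the positive cases a few at a time until none remain.

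We prove that this happens under very general conditions. Unless the number of positive cases is exponential in the number of predictors, adding enough negative cases takes the area under the receiver operating characteristic curve (AUC) of every pruning of the tree to $1/2$. We first review earlier work. We then treat an arbitrary dataset, random datasets, and boosting, and we end with the implications and limits of the results.

## 2. Literature review

The evidence on rebalancing trees is largely empirical. Weiss and Provost (2003) studied how the class distribution affects tree induction. Drummond and Holte (2000) and Cieslak and Chawla (2008) compared the sensitivity of splitting criteria to that distribution. Sakho et al. (2024) found that applying no rebalancing is competitive on most of their datasets, although rebalancing helped when the imbalance was made more severe. Among theoretical studies, Owen (2007) showed that logistic regression retains a meaningful slope as the majority sample grows without bound. Chaudhuri et al. (2023) showed that discarding data can improve the worst-class error of linear classifiers, and Ma et al. (2026) studied when augmenting the minority class improves AUC.

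Oblique trees go back to Breiman et al. (1984); see also Murthy et al. (1994). Cattaneo et al. (2024) proved convergence rates for the greedy oblique trees studied here. Their guarantees concern squared error, which can be small for a rare outcome even if the classes are not distinguished. Tan et al. (2024) proved exponential lower bounds for greedy trees on binary predictors. Those bounds use functions, such as parities, with relevant predictors that no single split reveals. In our examples, one split can separate the classes almost perfectly.

We build on three known ideas. The first is that trees often cut off very small groups, which is called end-cut preference (Breiman et al., 1984). Cattaneo et al. (2022) derived pointwise lower bounds from it, and Phelps et al. (2025) linked splits at extremes to the minority class. The second is that a typical point in high dimensions has exponentially small half-space depth (Tukey, 1975), so it is easily separated from a large sample (Dyer et al., 1992; Gorban and Tyukin, 2017; Brazitikos et al., 2024). The third, used in Section 3.3, is that a separating combination of base classifiers forces one of them to correlate with the current residuals (see Schapire and Freund, 2012).

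## 3. Investigating what a tree learns under different scenarios

A dataset has $n$ observations, of which $k$ are positive, with $1\le k\le n/2$. Splits come from a family of sets $\mathcal H$ that is closed under complements. For oblique trees, $\mathcal H$ consists of all half-spaces in $\mathbb R^m$.

Suppose a node has $N$ observations, $K$ of them positive. If one side of a split receives $s$ observations, $a$ of them positive, then the decrease in Gini impurity is proportional to

$$G=\frac{a^2}{s}+\frac{(K-a)^2}{N-s}-\frac{K^2}{N}=\frac{N\,(a-sK/N)^2}{s(N-s)}.\tag{1}$$

We call $G$ the gain. A Gini tree chooses a split of largest gain at each node and is fit to purity. Ties may be broken in any way. Pruning such a tree, or limiting its depth, only merges leaves.

### 3.1 A deterministic case: An arbitrary dataset

For a positive case $x_i$, let $J_i$ be the smallest number of observations in a member of $\mathcal H$ containing $x_i$. Thus, $J_i=1$ when the case is extreme. Define

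$$W=\sum_{i\text{ positive}}\sqrt{J_i}.$$

The following theorem also covers searches that only approximate the best split.

**Theorem 1** *Let $0<\theta\le1$. Consider a tree fit to purity in which every split has at least $\theta$ times the largest available gain. If $n\ge 8W^2/\theta$, then the tree has a leaf that contains no positive case and at least $n-2W^2/\theta$ observations. Every split on the path to this leaf cuts off at least one positive case.*

**Proof:** Start at the root and always move to the larger child. We show by induction that each discarded child contains a positive case and has at most $(2/\theta)(\sum\sqrt{J_i})^2$ observations, where the sum is over its own positive cases. The discarded children are disjoint, so together they have at most $2W^2/\theta$ observations.

Suppose the claim holds so far and the current node has $K\ge1$ positive cases. Then $N\ge6W^2/\theta$. Let $j$ be the smallest $J_i$ in the node and put $\eta=K^2j/N$. Since $K\sqrt j\le W$, we have $\eta\le\theta/6$. Some split has a side with at most $j$ observations, one of which is positive. By (1), its gain is at least $(1-\eta)^2/j$.

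Now let $s$ and $a$ refer to the smaller child of the chosen split. Since $N-s\ge N/2$, the gain of this split is at most $a^2/s+K^2/N$. Hence

$$\frac{a^2}{s}\ge\frac{\theta(1-2\eta)-\eta}{j}\ge\frac{\theta}{2j}.$$

It follows that $a\ge1$ and $s\le(2/\theta)(a\sqrt j)^2$, which proves the claim. After at most $k$ steps, no positive case remains. □

The theorem makes no assumption about how the predictors relate to the outcome. A split into two large parts has gain $O(k^2/n)$, however informative it is, while cutting off case $i$ has gain of order at least $1/J_i$. The proof compares the chosen split with only $k$ candidates, one for each positive case. It therefore applies to any search that does as well as those candidates.

### 3.2 The stochastic case

#### *3.2.1 Additional assumptions*

We now draw the positive cases from $P_1$ and the negative cases from $P_0$, all independently. We assume that $\mathcal H$ has Vapnik–Chervonenkis dimension $V\ge1$; for half-spaces, $V=m+1$. The depth of a point is

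$$D(x)=\inf\{P_0(H):x\in H\in\mathcal H\}.$$

We assume that $\chi^2=\int(dP_1/dP_0)^2\,dP_0$ is finite. Then $\chi\ge1$, and $P_1(E)\le\chi\sqrt{P_0(E)}$ for every event $E$. We write $\mathbb E_y$ for expectation under $P_y$. The positive constants $c$ and $C$ may change from line to line.

We call a sequence of trees *blind* if each has a leaf $A$ such that $P_0(A^c)+P_1(A^c)\to0$ in probability. Any score obtained by pruning the tree and assigning values to the leaves is constant on $A$, even if the values are estimated from new data. Its AUC is therefore within $P_0(A^c)+P_1(A^c)$ of $1/2$. At every decision threshold, its true and false positive rates differ by at most the same amount.

We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) in the following form. Suppose a class picks out at most $(2t+1)^d$ subsets of any $2t$ points, where $d\ge1$ and $t\ge2$. Let $\hat P$ be the empirical distribution of $t$ independent draws from $P$. With probability at least $1-1/t$, every $E$ in the class satisfies

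$$|\hat P(E)-P(E)|\le C\left(\sqrt{\frac{P(E)\,d\log t}{t}}+\frac{d\log t}{t}\right).\tag{2}$$

In particular, each of $P(E)$ and $\hat P(E)$ is at most twice the other plus $Cd\log t/t$. For intersections of at most $j$ members of $\mathcal H$, or their complements, we may take $d=O(jV)$.

#### *3.2.2 The general case: An exponential lower bound*

Define

$$\varepsilon=\chi\left(k\,\mathbb E_1\sqrt{D(X)}+\sqrt{\frac{k^2+kV\log n}{n}}\right).$$

**Theorem 2** *A Gini tree fit to the dataset, or to a bootstrap sample from it, has a leaf $A$ with*

$$\mathbb E\,[P_0(A^c)+P_1(A^c)]\le C\varepsilon.$$

*If $\mathcal H$ consists of all half-spaces and $P_0$ has a log-concave density on $\mathbb R^m$, then*

$$\varepsilon\le C\chi^2ke^{-cm}+C\chi\sqrt{\frac{k^2+km\log n}{n}}.\tag{3}$$

*The constants are absolute.*

**Proof:** For the first claim, we may assume $k\chi\le\sqrt n$, since otherwise $\varepsilon>1$. Given $x_i$, a set $H$ containing it holds at most $1+nP_0(H)+kP_1(H)$ observations in expectation. Taking the infimum over $H$ gives

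$$\mathbb E[J_i\mid x_i]\le1+nD(x_i)+k\chi\sqrt{D(x_i)}\le2(1+nD(x_i)).$$

By Jensen's inequality, $\mathbb EW\le\sqrt2\,k\,(1+\sqrt n\,\mathbb E_1\sqrt D)$.

If $8W^2\le n$, let $A$ be the leaf from Theorem 1. It is an intersection of at most $k$ members of $\mathcal H$, and it excludes at most $2W^2$ negative cases. Applying (2) to the negative cases shows that, outside an event of probability $2/n$,

$$\sqrt{P_0(A^c)}\le C\left(\frac{W}{\sqrt n}+\sqrt{\frac{kV\log n}{n}}\right).$$

If $8W^2>n$, this inequality holds for any leaf. Since $P_0(A^c)+P_1(A^c)\le2\chi\sqrt{P_0(A^c)}$, taking expectations proves the first claim for the original dataset.

In a bootstrap sample, let $M_i$ be the multiplicity of case $i$, and let $J_i^*$ be the number of draws that fall in a set attaining $J_i$. Given the data, $\mathbb EM_i^2\le2$ and $\mathbb EJ_i^*=J_i$. By the Cauchy–Schwarz inequality, the bootstrap value of $W$ has conditional mean at most $\sum_i\mathbb E[M_i\sqrt{J_i^*}]\le\sqrt2\,W$. Copies of a case are never separated, so the leaf is still defined by at most $k$ splits. By Chebyshev's inequality, at least $n/8$ distinct negative cases are drawn, except with probability $O(1/n)$. Given the bootstrap indices, these are independent draws from $P_0$, so the same argument applies.

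For (3), we use two published results. Brazitikos et al. (2024) proved that $\mathbb E_0D\le\exp(-cm/L^2)$ for every log-concave density once $m$ exceeds an absolute constant, where $L$ is the isotropic constant of the density. Klartag and Lehec (2025) proved that $L$ is bounded by an absolute constant. Hence $\mathbb E_1\sqrt D\le\chi\sqrt{\mathbb E_0D}\le C\chi e^{-cm}$. □

For the independent uniform predictors of Phelps et al. (2025), the last step is elementary. By reflection, suppose every coordinate of $x\in(0,1)^m$ is at most $1/2$. The half-space $\{z:\sum_jz_j/x_j\le m\}$ contains $x$ and meets the cube in volume at most $m^m\prod_jx_j/m!\le e^m\prod_jx_j$. Thus, $\mathbb E_0D\le(e/4)^m$.

Theorem 2 does not depend on a specially chosen distribution. Whenever $P_0$ is log-concave and $k$ and $\chi$ are subexponential in $m$, a sufficiently large majority sample makes the tree blind. For bounded $\chi$, it is enough that the imbalance ratio $n/k$ is much larger than $k+m\log n$. A bagged ensemble of $T$ trees is constant on the intersection of $T$ such leaves, so it also fails when $T\varepsilon\to0$.

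#### *3.2.3 A special case: The exact threshold for Gaussian classes*

We now show that the lower bound has the correct exponential order. Let $P_0=N(0,I_m)$ and $P_1=N(\delta e_1,I_m)$, where $\delta>0$ is fixed. Oblique trees are affine equivariant, so this covers any two Gaussian classes with a common covariance matrix and Mahalanobis distance $\delta$.

We say that the tree *finds the signal* if, with probability tending to one, it has a node with the following two properties. First, the node has probability $1-o(1)$ under both classes. Second, it is split by a hyperplane $\{u\cdot x=r\}$ with $|u|=1$, $|u_1|=1-o(1)$, and $r=O(1)$. Such a split has asymptotically the optimal direction, and it gives an AUC bounded away from $1/2$.

**Theorem 3** *Consider an oblique Gini tree as $m\to\infty$ and $k/n\to0$. Put $\alpha_*=\frac12\log\frac32$.*

*(a) If $k=o((3/2)^{m/2})$ and $k^2+km\log n=o(n)$, then the tree is blind.*

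*(b) If $nm\log n=o(k^2)$, then the tree finds the signal.*

*(c) For every $\alpha>\alpha_*$, there is a $\beta$ such that the tree finds the signal whenever $k=e^{\alpha m+o(m)}$ and $n\ge e^{\beta m}$.*

**Proof:** Let $\Psi$ be the standard normal tail function. We have $D(x)\le\Psi(|x|)\le e^{-|x|^2/2}$, so

$$\mathbb E_1\sqrt D\le\mathbb E_1e^{-|X|^2/4}\le(2/3)^{m/2}.\tag{4}$$

Since $\chi=e^{\delta^2/2}$, part (a) follows from Theorem 2.

In the rest of the proof and in the appendices, constants may depend on $\delta$ and $\alpha$. Every split has a side of the form $H(u,r)=\{u\cdot x\ge r\}$ with $|u|=1$ and $r\ge0$, which we call its *cap*. Whether the boundary is included makes no difference below. Write $v=\Psi(r)$ for the probability of the cap under $P_0$. Suppose it holds $a$ of the node's $K$ positive cases and a fraction $w$ of the node's observations. By (1), the tree maximizes

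$$S=\frac{(a-Kw)^2}{w(1-w)},\qquad\text{and}\qquad S\le\frac{2a^2}{w}+2K^2w\quad\text{if }w\le\tfrac12.\tag{5}$$

Let $S^*$ be the maximum.

*Step 1: A large cap points in the right direction.* Suppose that at some node, for some $\tau\in[2/3,1]$ and uniformly over caps,

$$w=v+o(1),\qquad\frac aK=\Psi\!\left(\frac{r-\tau\delta u_1}{\sqrt\tau}\right)+o(1).\tag{6}$$

The cap $H(e_1,0)$ shows that $S^*\ge c_1K^2$, where $c_1>0$ depends only on $\delta$. Fix $v_0\in(0,1/4)$. Uniformly over caps with $v\ge v_0$,

$$\frac{S}{K^2}=\frac{\left[\Psi\big((r-\tau\delta u_1)/\sqrt\tau\big)-\Psi(r)\right]^2}{\Psi(r)(1-\Psi(r))}+o(1).$$

The bracket is strictly increasing in $u_1$. Its square at any $u_1\in(-1,1)$ is therefore strictly smaller than at one of the endpoints. Since $\tau$ and $r$ range over compact sets, an optimal cap with $v\ge v_0$ must have $|u_1|=1-o(1)$.

*Step 2: Part (b).* Put $h=m\log n$. The hypothesis implies $h=o(k)$. By (2), with probability tending to one, (6) holds at the root with $\tau=1$. By (2) and Lemma 1(i) in Appendix 1, every cap also has $a\le C(kv^{3/4}+h)$.

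Let $C'$ be a large constant. If $C'h/n\le v<v_0$, then (2) gives $w\ge v/4$, so $S\le C(k^2\sqrt{v_0}+nh)$. If $v<C'h/n$, then $a^2/w\le na=O(k\sqrt{nh}+nh)$, so $S=o(k^2)$. For small $v_0$, both bounds are eventually below $c_1k^2$. The optimal cap therefore has $v\ge v_0$, and Step 1 proves (b).

*Step 3: Preparations for part (c).* Let $B_R$ be the ball of radius $R$ about the origin. Put $K_R=kP_1(B_R)$ and $Q_R=P_1(\,\cdot\mid B_R)$. Under $P_0$, the variable $|X|^2/m$ has the large deviation rate $I(\sigma)=(\sigma-1-\log\sigma)/2$. On balls of radius $O(\sqrt m)$, we have $dP_1/dP_0=e^{o(m)}$. Hence, uniformly for $\sigma$ in compact subsets of $(0,\infty)$,

$$K_{\sqrt{\sigma m}}=k\exp\{-mI(\min(\sigma,1))+o(m)\}.\tag{7}$$

Let $R_0^2=2m/3$. Since $I(2/3)=\alpha_*-1/6$, we have $K_{R_0}=e^{(1/6+\alpha-\alpha_*)m+o(m)}$. We can therefore fix a small $\zeta>0$ and put $R_1^2=(2/3+\zeta)m$ so that

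$$K_R^2\,\Psi(R)\ge e^{cm}\qquad\text{for }R_0\le R\le R_1.\tag{8}$$

For suitable $C_1$ and $\beta$, the following events have probability tending to one.

1. Every positive case has $|x|^2\le C_1m$, and any two positive cases are at least $c\sqrt m$ apart. Some positive case has $R_0^2\le|x|^2\le R_1^2-1$.
2. For every intersection $E$ of at most $k+1$ half-spaces, the fraction of all observations in $E$ is within $e^{-(C_1+1)m}$ of $P_0(E)$.
3. Let $E$ be a ball or spherical shell about the origin, possibly intersected with a half-space or a cone $\{u\cdot x\ge\rho|x|\}$. For every such $E$, the number of positive cases in $E$ is within $C(m\sqrt{kP_1(E)}+m^2)$ of $kP_1(E)$.

The first two assertions in event 1 follow from chi-squared tail bounds and a union bound over at most $k^2$ pairs. The last holds because the expected number of such cases is exponentially large. Event 2 follows from (2), since its error is $O(\sqrt{km\log n/n})$ and $\beta$ is large. Event 3 follows from (2) with $d=O(m)$, since each $E$ is defined by at most three inequalities that are linear in $(x,|x|)$. The rest of the argument is deterministic on these events, and its error terms are uniform over nodes.

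*Step 4: Following the tree.* At a node, let $R$ be the largest norm of its $K$ positive cases. Call its split a *peel* if the cap holds exactly one of them and

$$R\ge R_0,\qquad v\le(1+1/m)\Psi(R),\qquad K^2\Psi(R)\le m.$$

The function $e^{r^2/2}\Psi(r)$ is decreasing, so

$$\Psi(r)/\Psi(R)\ge e^{(R^2-r^2)/2}\qquad\text{for }0\le r\le R.\tag{9}$$

Thus, a peel has $r^2\ge R^2-2/m$.

Start at the root and, for as long as the split is a peel, move to the child outside the cap. We claim that every node $A$ reached in this way has a positive case and satisfies

$$R\ge R_0,\qquad K=(1+o(1))K_R,\qquad \frac aK=Q_R(H)+o(1),\qquad a\le C(Kv^{3/4}+m^2),\tag{10}$$

uniformly over caps $H$.

Suppose this holds at all earlier nodes. By (8), their radii exceeded $R_1$. Their peels therefore spared the positive case singled out in event 1, so $R\ge R_0$. The radii do not increase along the path, so $A$ contains every positive case with $|x|^2\le R^2-3/m$. It contains none with $|x|>R$. Event 3 and parts (i) and (iii) of Lemma 1 now give (10). In particular, $K\ge e^{m/6}$ for large $m$.

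Each peel reduces the number of positive cases by one. Hence

$$P_0(A^c)\le\sum_{j>K}\frac{2m}{j^2}\le\frac{2m}{K},$$

and $A$ has probability $1-O(e^{-cm})$ under both classes. Together with event 2, (10), and Lemma 1(ii), this shows that (6) holds at $A$.

We also need the earlier peels to leave even very small caps nearly intact. Lemma 2 in Appendix 2 shows that $P_0(H\cap A)\ge(1-e^{-cm})P_0(H)$ for every cap containing a positive case of $A$. Such a cap has $v\ge\Psi(R)\ge e^{-C_1m}$. By event 2,

$$w=(1+O(e^{-cm}))\,v\qquad\text{whenever }a\ge1.\tag{11}$$

*Step 5: The next split is a peel or has a large cap.* Suppose the optimal cap at $A$ has $v<v_0$, where $v_0$ is a sufficiently small constant. If $a=0$, then (5) gives $S^*\le3K^2v_0$, which contradicts $S^*\ge c_1K^2$. Thus $a\ge1$, and (5), (10), and (11) give $S^*\le C(K^2\sqrt v+m^4/v)$. The first term is at most $S^*/2$, so

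$$c_1K^2\le S^*\le Cm^4/v.\tag{12}$$

It follows that $Kv$ is exponentially small, and so is $K\Psi(R)\le Kv$. Now consider the cap tangent to $B_R$ at the farthest positive case. By (5) and (11), it gives

$$S^*\ge(1-O(e^{-cm}))/\Psi(R).\tag{13}$$

Combining (12) and (13) gives $v\le Cm^4\Psi(R)$. By (9), $R^2-r^2=O(\log m)$.

Every point of $H(u,r)\cap B_R$ is within $\sqrt{R^2-r^2}$ of $ru$. Event 1 therefore forces $a=1$, so $S^*=(1+O(e^{-cm}))/v$. For large $m$, comparison with (13) gives $v\le(1+1/m)\Psi(R)$, and comparison with $S^*\ge c_1K^2$ gives $K^2\Psi(R)\le m$. The split is a peel.

Each peel removes a positive case, but Step 4 shows that peels cannot remove them all. The path must therefore reach a node whose optimal cap has $v\ge v_0$. Step 1 applied to this node proves (c). □

The proof explains the constant $3/2$. The tree removes positive cases from the outside inward. At radius $\sqrt{\sigma m}$ with $\sigma\le1$, removing one more case scores about $e^{\sigma m/2}$, while the informative split scores about $k^2e^{-2mI(\sigma)}$. The informative split does best in this comparison at $\sigma=2/3$, where the scores agree if $k^2=(3/2)^m$. Just above the threshold, the tree uses up all but an exponentially small fraction of the positive cases before it finds the signal.

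#### *3.2.4 The rebalanced case*

For comparison, we record a standard consequence of uniform convergence. Let $\gamma=\sup_{H\in\mathcal H}|P_1(H)-P_0(H)|$.

**Proposition 1** *Suppose the negative cases are randomly undersampled to $k$ cases, or are each given weight $k/(n-k)$. For every $n\ge2k$, the first split $\hat H$ of the Gini tree satisfies $\mathbb E|P_1(\hat H)-P_0(\hat H)|\ge\gamma^2-C\sqrt{V/k}$.*

**Proof:** If a side holds fractions $f_1$ and $f_0$ of the two classes, its gain is proportional to

$$\psi=\frac{(f_1-f_0)^2}{(f_1+f_0)(2-f_1-f_0)},\qquad\text{where}\qquad(f_1-f_0)^2\le\psi\le|f_1-f_0|.$$

Let $\Delta$ be the sum, over the two classes, of the largest error of the empirical distribution on $\mathcal H$. Then $|P_1(\hat H)-P_0(\hat H)|\ge(\gamma-\Delta)_+^2-\Delta\ge\gamma^2-3\Delta$. Finally, $\mathbb E\Delta\le C\sqrt{V/k}$ (Devroye and Lugosi, 2001, Chapters 3 and 4). □

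For example, take Gaussian classes with $\delta^2=\log m$, $k=m^2$, and $n=m^6$. Then $\gamma\to1$, so after undersampling, a single split has both error rates tending to zero. On the full dataset, $\chi=\sqrt m$ and (4) gives $\varepsilon=O(m^{-1/2})$, so the tree is blind. Discarding data takes the best AUC over all prunings from $1/2+o(1)$ to $1-o(1)$.

### 3.3 The case of gradient boosting

Boosting returns to the full dataset in every round, so it might be expected to recover from poor splits. We consider gradient boosting with stumps (Friedman, 2001), with the intercept re-optimized before each round. Each stump is chosen by least squares on the negative gradients $\xi_i$ of the loss. The leaf values and step sizes are arbitrary.

We assume that $\xi_i>0$ for positive cases and $\xi_i<0$ for negative cases, as with the logistic and exponential losses. Optimizing the intercept ensures $\sum_i\xi_i=0$. The stumps may be oblique, with distinct observations, or axis-parallel, with no tied predictor values.

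**Theorem 4** *For every such dataset and in every round, the smaller side of the chosen stump has at most $8W^2$ observations.*

**Proof:** A side $E$ with $s$ observations reduces the sum of squares by

$$G=\frac{n}{s(n-s)}\Big(\sum_{l\in E}\xi_l\Big)^2.$$

Let $G^*$ be the largest value. For a positive case $i$, take a half-space attaining $J_i$. If it is oblique, perturb it so that the observations have distinct projections on its normal. Moving the boundary to just before and just after $x_i$ gives two sets that have at most $J_i$ observations and differ only in case $i$. On one of them, the sum of the $\xi_l$ is at least $\xi_i/2$ in absolute value. Hence $\xi_i\le2\sqrt{J_iG^*}$.

Let $\Xi$ be the sum of $\xi_i$ over the positive cases, so that $\Xi\le2W\sqrt{G^*}$. The sum over the negative cases is $-\Xi$, so every partial sum lies in $[-\Xi,\Xi]$. If the smaller side of the chosen stump has $s$ observations, then $0<G^*\le2\Xi^2/s\le8W^2G^*/s$. □

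**Corollary 1** *(a) In the setting of Section 3.2.1, the first $T$ boosted models are all constant on a set $A$ with $\mathbb E[P_0(A^c)+P_1(A^c)]\le C\sqrt T\,\varepsilon$.*

*(b) Consider axis-parallel stumps. Suppose there are finitely many informative predictors with fixed class-conditional distributions. Suppose each has a continuous marginal under $P_0$ that dominates its marginal under $P_1$. Add $m$ uniform predictors that are independent of each other and of everything else. If $k^2=o(\min(m,n))$, then the supremum of $|\mathrm{AUC}-1/2|$ over all rounds tends to zero in probability.*

**Proof:** By Theorem 4 and (2), with probability at least $1-2/n$, the smaller side of every stump has $P_0$-probability at most $C(W^2+V\log n)/n$. Let $A^c$ be the union of the first $T$ such sides. Part (a) follows as in Theorem 2.

For (b), the uniform predictors give $\mathbb P(J_i>j)\le e^{-2mj/n}$, so $\mathbb EJ_i\le1+n/(2m)$. Thus $\mathbb EW^2\le k^2\,\mathbb EJ_i=o(n)$. By Theorem 4 and the Glivenko–Cantelli theorem, all thresholds ever placed on informative predictors lie in tails whose $P_0$-probability tends to zero in probability. Their $P_1$-probability does too. Outside these tails, each boosted model agrees with a function of the uniform predictors alone, which has the same distribution in both classes. □

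Part (b) applies, for instance, when the positive cases are uniform on $[0,1/2]^2$ and the negative cases are uniform on the rest of the unit square. A sum of two stumps separates these classes perfectly, but no number of rounds finds it.

## 4. Discussion

Phelps et al. (2025) showed that an apparent neglect of the minority class can be an artifact of the decision threshold. Our results identify conditions under which the neglect is real. The large leaf in Theorem 1 contains no positive training case, so the fully grown tree assigns probability zero to almost every future positive case. This is compatible with their findings on prevalence, because all of the predicted probability can sit in regions that new observations rarely enter.

The results also distinguish among the remedies they discussed. Pruning, a maximum depth, and post-hoc calibration cannot help a blind tree, since none of them divides its large leaf. Removing predictors can help greatly, because each one lowers the Gaussian threshold by a factor of $\sqrt{3/2}$. Undersampling and class weights remove the exponential requirement because they change which split is chosen.

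The results have limits. The exponential requirement arises only when the majority sample is also exponentially large. With a smaller sample, the operative condition compares $k$ with the imbalance ratio $n/k$, as in parts (a) and (b) of Theorem 3. Above the exponential threshold, we have not treated $n$ between roughly $k^2$ and $e^{\beta m}$. The lower bounds concern the Gini and least-squares criteria, and we make no claim about entropy, Newton boosting, or searches constrained by a minimum leaf size. A heuristic oblique search may escape the bound by failing to find the small caps. Theorem 4 covers only stumps with a re-optimized intercept.

## 5. Conclusion

Class imbalance can stop a Gini tree from learning a problem that the same algorithm solves with fewer majority cases. For oblique trees, the minority sample needed to withstand an arbitrarily large majority sample is exponential in the number of predictors, for every log-concave majority distribution. For Gaussian classes, its exponential order is exactly $(3/2)^{m/2}$, compared with order $m$ after rebalancing. Undersampling and cost-sensitive learning therefore have a justification that does not rely on any bias in the tree's average prediction.

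## Appendix 1

Here, we describe the positive cases that remain inside a ball.

**Lemma 1** *Let $R_0\le R\le\infty$ and $\tau=\min(R^2/m,1)$. Uniformly in $R$ and over caps $H=H(u,r)$:*

*(i) $Q_R(H)\le e^{2\delta^2}P_0(H)^{3/4}$;*

*(ii) $Q_R(H)=\Psi((r-\tau\delta u_1)/\sqrt\tau)+o(1)$;*

*(iii) for finite $R$, $Q_R(|X|^2>R^2-3/m)=o(1)$.*

**Proof:** Let $\nu=P_0(\,\cdot\mid B_R)$. Then $dQ_R/d\nu=e^{\delta x_1}/\mathbb E_\nu e^{\delta X_1}\le e^{\delta x_1}$. Under $\nu$, the density of $u\cdot X$ at $y$ is the standard normal density times a nonincreasing function of $|y|$. Hence $\nu(H)\le P_0(H)$ and $\mathbb E_\nu e^{4\delta X_1}\le e^{8\delta^2}$. Hölder's inequality gives $Q_R(E)\le e^{2\delta^2}\nu(E)^{3/4}$ for every $E$, which proves (i).

The Gaussian density decreases with the radius, so $\nu(B_{R'})\ge(R'/R)^m$ for $R'\le R$. When $R'^2=R^2-3/m$, this is $1-O(1/m)$. The same Hölder bound proves (iii).

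For (ii), it suffices to consider subsequences along which $\tau$, $u_1$, and $r\in[0,\infty]$ converge. The distribution $\nu$ is spherically symmetric, and the chi-squared large deviation estimates show that $|X|^2/m-\tau\to0$ in $\nu$-probability. Its projection on a plane containing $e_1$ and $u$ is therefore asymptotically $N(0,\tau I_2)$. The weights $e^{\delta X_1}$ are uniformly integrable, and reweighting this limit by them shifts its mean to $\tau\delta e_1$. This proves (ii). □

## Appendix 2

The caps already removed can have a total probability far larger than that of the next cap. Here, we show that they nevertheless barely overlap it.

**Lemma 2** *In Step 4 of the proof of Theorem 3, every cap $H=H(u,r)$ containing a positive case of $A$ satisfies $P_0(H\setminus A)\le e^{-cm}P_0(H)$ for large $m$.*

**Proof:** Let $y$ be that positive case. Let the earlier peels have caps $H_t=H(u_t,r_t)$, radii $R_t$, and removed positive cases $x_t$. In this proof, $u_t$ denotes a unit vector. We have

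$$r\le|y|\le R_t,\qquad R_t^2-2/m\le r_t^2\le|x_t|^2\le R_t^2,\qquad|x_t-r_tu_t|^2\le2/m.$$

It suffices to show that $\sum_tP_0(H\cap H_t)/P_0(H)$ is exponentially small.

Put $\rho_t=\max(0,u\cdot u_t)$ and $z=(ru+r_tu_t)/(1+\rho_t)$. With $q=(r^2+r_t^2)/(1+\rho_t)$, we have $|z|^2\le q$, and $z\cdot x\ge q$ on $H\cap H_t$. Chernoff's bound gives $P_0(H\cap H_t)\le e^{-q/2}$. Since $P_0(H)\ge ce^{-r^2/2}/\sqrt m$,

$$\frac{P_0(H\cap H_t)}{P_0(H)}\le C\sqrt m\,\exp\left\{-\frac{d_t}{2(1+\rho_t)}\right\},\qquad d_t=r_t^2-\rho_tr^2\ge(1-\rho_t)r_t^2-\frac2m.\tag{14}$$

We first show that each term is small. We have $|y-ru|^2\le|y|^2-r^2\le d_t+2/m$. Considering the two signs of $u\cdot u_t$ also gives $|ru-r_tu_t|^2\le4d_t+O(1/m)$. Thus $|y-x_t|\le3\sqrt{d_t+1}+1$. By event 1, $d_t\ge cm$, so each term in (14) is at most $e^{-cm}$.

To sum the terms, group the peels by the pair

$$\left(\frac{|x_t|^2}{m},\ \max\Big(0,\frac{u\cdot x_t}{|x_t|}\Big)\right)=\left(\frac{r_t^2}{m},\ \rho_t\right)+O(1/m).$$

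We use a grid of $O(m)$ squares of side $1/\lceil\sqrt m\rceil$. Consider an occupied square with lower left corner $(\sigma,\rho)$, where $1/2\le\sigma\le C_1$ and $0\le\rho\le1-1/\lceil\sqrt m\rceil$.

Its positive cases lie in a shell of $P_0$-probability at most $e^{-mI(\sigma)+o(m)}$. If $\rho>0$, they also lie in the cone $\{u\cdot x\ge\rho|x|\}$, which covers at most a fraction $(1-\rho^2)^{(m-1)/2}$ of each sphere. Since $dP_1/dP_0=e^{o(m)}$ on the shell, event 3 bounds their number by

$$Cm^2+k\exp\left\{-mI(\sigma)+\tfrac m2\log(1-\rho^2)+o(m)\right\}.$$

Because the square contains a peel, the definition of a peel and (10) give $K_{R_t}\le e^{\sigma m/4+o(m)}$. By (7),

$$ke^{-mI(\sigma)}\le\exp\{m\sigma/4-mI(\max(\sigma,1))+o(m)\}.$$

By (14), the square therefore contributes at most $Cm^2e^{-cm}+e^{mg(\sigma,\rho)+o(m)}$, where

$$g(\sigma,\rho)=\frac\sigma4-I(\max(\sigma,1))+\frac12\log(1-\rho^2)-\frac{\sigma(1-\rho)}{2(1+\rho)}.$$

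It remains to bound $g$ above by a negative constant. Put $b=(3-\rho)/(2(1+\rho))$. For $\sigma\ge1$, the inequality $1+\log(\sigma b)\le\sigma b$ gives

$$2g=1+\log\big(\sigma(1-\rho^2)\big)-\sigma b\le\log\frac{1-\rho^2}{b}=\log\left(1-\frac{2\rho^3+2\rho^2-3\rho+1}{3-\rho}\right).$$

By the inequality of arithmetic and geometric means, $2\rho^3+1/2\ge3\rho/2$ and $2\rho^2+9/32\ge3\rho/2$. The cubic is thus at least $7/32$, so $2g\le\log(89/96)$.

For $\sigma\in[0,1]$, the function $g$ is affine in $\sigma$ and $g(0,\rho)\le0$. Hence $g\le\frac14\log(89/96)<0$ for all $\sigma\ge1/2$. Summing over the $O(m)$ squares completes the proof. □

## References

Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9.

Brazitikos, S., Giannopoulos, A., and Pafis, M. (2024). Half-space depth of log-concave probability measures. *Probability Theory and Related Fields*, 188.

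Breiman, L., Friedman, J. H., Olshen, R. A., and Stone, C. J. (1984). *Classification and Regression Trees*. Wadsworth.

Cattaneo, M. D., Chandak, R., and Klusowski, J. M. (2024). Convergence rates of oblique regression trees for flexible function libraries. *Annals of Statistics*, 52.

Cattaneo, M. D., Klusowski, J. M., and Tian, P. M. (2022). On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. arXiv:2211.10805.

Chaudhuri, K., Ahuja, K., Arjovsky, M., and Lopez-Paz, D. (2023). Why does throwing away data improve worst-group error? *ICML*.

Cieslak, D. A., and Chawla, N. V. (2008). Learning decision trees for unbalanced data. *ECML PKDD*.

Devroye, L., and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.

Drummond, C., and Holte, R. C. (2000). Exploiting the cost (in)sensitivity of decision tree splitting criteria. *ICML*.

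Dyer, M. E., Füredi, Z., and McDiarmid, C. (1992). Volumes spanned by random points in the hypercube. *Random Structures and Algorithms*, 3.

Friedman, J. H. (2001). Greedy function approximation: A gradient boosting machine. *Annals of Statistics*, 29.

Gorban, A. N., and Tyukin, I. Y. (2017). Stochastic separation theorems. *Neural Networks*, 94.

Japkowicz, N., and Stephen, S. (2002). The class imbalance problem: A systematic study. *Intelligent Data Analysis*, 6.

Klartag, B., and Lehec, J. (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geometric and Functional Analysis*, 35.

Ma, Z., Lyu, P., and Zhang, A. R. (2026). When does synthetic data augmentation improve score-based imbalanced classification? arXiv:2606.26053.

Murthy, S. K., Kasif, S., and Salzberg, S. (1994). A system for induction of oblique decision trees. *Journal of Artificial Intelligence Research*, 2.

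Owen, A. B. (2007). Infinitely imbalanced logistic regression. *Journal of Machine Learning Research*, 8.

Phelps, N., Lizotte, D. J., and Woolford, D. G. (2025). Analyzing decision tree bias towards the minority class. arXiv:2501.04903.

Sakho, A., Malherbe, E., and Scornet, E. (2024). Do we need rebalancing strategies? A theoretical and empirical study around SMOTE and its variants. arXiv:2402.03819.

Schapire, R. E., and Freund, Y. (2012). *Boosting: Foundations and Algorithms*. MIT Press.

Tan, Y. S., Klusowski, J. M., and Balasubramanian, K. (2024). Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.

Tukey, J. W. (1975). Mathematics and the picturing of data. *Proceedings of the International Congress of Mathematicians*, 2.

Weiss, G. M., and Provost, F. (2003). Learning when training data are costly: The effect of class distribution on tree induction. *Journal of Artificial Intelligence Research*, 19.
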